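# A near-minimax conjugate prior for every linear functional on a convex class

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear functional, such as the value of a function at a point, is to be estimated from direct or indirect observations in Gaussian white noise. The parameter lies in an arbitrary convex class with finite minimax risk. It is shown that there is one Gaussian prior, not depending on the sample size, whose Bayes estimator is within an absolute constant factor of minimax at every sample size. Its central credible intervals of level above 1/2 are also confidence intervals of the same level, uniformly over the class, and their length is of the optimal order. The prior depends on the class, the observation operator and the functional, and need not be supported on the class. It is proper if the functional is bounded on the class, and otherwise has one flat coefficient. An example shows that the risk bound can fail for every Gaussian prior when the observations are not replicates of one experiment.

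*Keywords:* Linear functional; Conjugate prior; Convex class; Modulus of continuity; Credible interval; Minimax risk

## 1. Introduction

Gaussian priors are the usual starting point for Bayesian work in nonparametric regression and inverse problems, because they give the posterior in closed form. A prior ought to be chosen without reference to the amount of data. It is therefore natural to ask when a single Gaussian prior performs well at all sample sizes. We consider this question for one linear functional in white noise.

Li and Zhao (2002) studied the value at a point of a function in a Sobolev ball. They exhibited a fixed Gaussian prior attaining the minimax rate, and proved that no Gaussian prior supported on the Sobolev space does so. Zhao (2000) obtained similar results for the whole function. Thus the support requirement has to be given up. One may still wonder whether their positive result depends on the Hilbert geometry of the ball, since the weights of a Gaussian Bayes estimator vary with the sample size in a very rigid way.

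We show that convexity is all that is needed. For every convex class with finite minimax risk, one Gaussian prior gives, for all $n\ge1$,

$$\text{maximal risk}\ \le\ \text{posterior variance}\ \le\ C\times\text{minimax risk},$$

with an absolute constant $C$. One coefficient is flat if the functional is unbounded on the class. The central credible intervals of level above 1/2 have at least their nominal coverage, with no inflation. No symmetry or smoothness scale is assumed, and the rate may be parametric, polynomial, logarithmic or irregular.

Two lines of earlier work are close. Ibragimov and Khasminskii (1985), Donoho and Liu (1991) and Donoho (1994) showed that affine estimators are nearly minimax over convex classes. Armstrong and Kolesár (2018) develop the corresponding confidence intervals. These estimators are Bayes for a normal prior along a hardest line, but the line changes with $n$.

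Fixed priors, on the other hand, have been studied for special classes. For ellipsoids see Li (1982) and Knapik et al. (2011). For Gaussian process and kernel ridge methods on Hölder classes see Sniekers and van der Vaart (2015), Yang et al. (2017) and Hou and Li (2026). We know of no earlier result giving one prior for a general convex class. For estimating the whole function, Gaussian priors can lose a power of $n$ (Agapiou and Wang, 2024).

Two further points deserve mention. First, the main step of the proof is geometric. We find one orthonormal system in which truncated series estimators are nearly minimax at all noise levels. The construction combines Donoho's extremal estimators with a discretization of concave functions from interpolation theory (Brudnyi and Krugljak, 1991). The new ingredient is a correction at intermediate scales that makes the increments exactly orthogonal.

Second, it matters that a larger sample is a replication of the same experiment. For a general sequence of $N$ linear observations, every Gaussian prior may lose a factor of order $\sqrt N/\log N$.

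## 2. Preliminaries

Let $\Theta$ be a nonempty convex subset of a real vector space. Let $K$ be a linear map into a separable Hilbert space $H$, and let $T$ be a linear functional. One observes

$$Y=K\theta+n^{-1/2}Z,\qquad \theta\in\Theta, \tag{1}$$

where $Z$ is standard white noise on $H$ and $n\ge1$ is real. For integer $n$ this is the mean of $n$ replicates of one experiment. The minimax risk is

$$R_n=\inf_{\hat T}\sup_{\theta\in\Theta}E_\theta(\hat T-T\theta)^2 .$$

Only $K\theta$ and $T\theta$ matter, so we identify $\theta$ with the point $(K\theta,T\theta)$ of $H\times\mathbb R$. Let $D$ be the closure of $(\Theta-\Theta)/2$, and put

$$\omega(\epsilon)=\sup\{Th:\ h\in D,\ \|Kh\|\le\epsilon\},\qquad s(\epsilon)=\omega(\epsilon)/\epsilon .$$

The modulus $\omega$ is concave and nondecreasing, and $s$ is nonincreasing. For $\epsilon>0$, taking the closure does not change $\omega(\epsilon)$.

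We recall two standard lower bounds (Donoho, 1994; Low, 1997). Let $\Phi$ be the normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Take $\theta_\pm\in\Theta$ and $h=(\theta_+-\theta_-)/2$. If $\|Kh\|\le n^{-1/2}$, every test errs with probability at least $\Phi(-1)$ at one of these points. Hence

$$R_n\ge\Phi(-1)\,\omega(n^{-1/2})^2. \tag{2}$$

Next let $\alpha<1/2$ and $\|Kh\|\le z_\alpha/(2\sqrt n)$. By the Neyman–Pearson lemma, an interval with coverage $1-\alpha$ on $\Theta$ contains both $T\theta_+$ and $T\theta_-$ with probability at least $1/2-\alpha$ under $\theta_+$. Its maximal expected length is therefore at least

$$(1-2\alpha)\min(1,z_\alpha/2)\,\omega(n^{-1/2}). \tag{3}$$

We assume $R_1<\infty$, so $\omega$ is finite. If $\omega\equiv0$, then $T$ is constant on $\Theta$ and a point mass is an optimal prior. We exclude this case, so $\omega>0$ on $(0,\infty)$. Since $D$ is closed, $\omega(0)=\omega(0+)$ and $(0,\omega(0))\in D$.

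A prior will have to leave $\Theta$, and $T$ should keep its meaning there. Let $\mathcal S$ be the space of sums

$$\theta=\sum_j c_jh_j,\qquad h_j\in D,\quad \|Kh_j\|\le1,\quad \sum_j|c_j|\,\omega(\|Kh_j\|)<\infty. \tag{4}$$

Let $|\theta|_{\mathcal S}$ be the infimum of the last sum over such representations. The series converges absolutely in $H\times\mathbb R$, because both $|Th_j|$ and $\omega(1)\|Kh_j\|$ are at most $\omega(\|Kh_j\|)$.

For example, let $\Theta$ be a translation invariant convex set of continuous periodic functions, compact in the supremum norm. Let $K$ be the identity or a convolution, and let $Tf=f(x_0)$. Then $\|h\|_\infty\le\omega(\|Kh\|)$ on $D$. Thus (4) converges uniformly, and $T\theta$ is the value of its sum at $x_0$.

## 3. Main results

Consider the product Gaussian prior given by

$$\theta=\mu+\sum_{k\ge0}\tau_k\xi_k\phi_k+\xi_*\phi_* . \tag{5}$$

Here $\mu\in\Theta$, the $\xi$'s are independent $N(0,1)$, and the sum may be finite. The $\phi$'s belong to $\mathcal S$, the $K\phi_k$ are orthonormal, and $K\phi_*=0$. Write $a_k=T\phi_k$ and $r_*=T\phi_*$. We require $\sum_{k\ge1}\tau_k(1+|a_k|)<\infty$. The value $\tau_0=\infty$ denotes a flat prior on the first coefficient. We say that the prior *converges in* $\mathcal S$ if $\sum_{k\ge1}\tau_k|\phi_k|_{\mathcal S}<\infty$. In the example above, such a prior is carried by continuous functions.

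The posterior of $T\theta$ is normal, with mean and variance

$$\hat T_n=T\mu+\sum_k a_k\frac{n\tau_k^2}{1+n\tau_k^2}\langle K\phi_k,Y-K\mu\rangle,\qquad v_n=\sum_k\frac{a_k^2\tau_k^2}{1+n\tau_k^2}+r_*^2 . \tag{6}$$

Expressions involving $\tau_0=\infty$ are understood as limits.

**Theorem 3.1.** *There are an absolute constant $C$ and constants $C_\alpha$, depending only on $\alpha$, with the following property. Let $\Theta$ be convex and $R_1<\infty$. Then there is a prior (5), not depending on $n$ and proper if $T$ is bounded on $\Theta$, such that:*

(a) *For every $n\ge1$,*

$$\sup_{\theta\in\Theta}E_\theta(\hat T_n-T\theta)^2\le v_n\le CR_n .$$

(b) *For every $n\ge1$ and $0<\alpha<1/2$, the credible interval $\hat T_n\pm z_{\alpha/2}\sqrt{v_n}$ has coverage at least $1-\alpha$ at every $\theta\in\Theta$. Its length is at most $C_\alpha$ times the maximal expected length of any interval with that coverage.*

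(c) *The prior converges in $\mathcal S$ if*

$$\omega(A\epsilon)\ge2\omega(\epsilon)\quad\text{for some }A\text{ and all small }\epsilon>0. \tag{7}$$

*Whether or not (7) holds, there is also a prior (5), not depending on $n$ and proper if $T$ is bounded on $\Theta$, which converges in $\mathcal S$ and has maximal risk at most $CR_n$ for all $n\ge1$.*

Condition (7) holds whenever $\omega(\epsilon)\asymp\epsilon^r$ with $r>0$. No coverage is asserted for the second prior. The proof gives a very large value of $C$, which we have not tried to reduce.

Three lemmas are needed. For $g\in H$ put

$$b(g)=\sup_{h\in D}|Th-\langle g,Kh\rangle| .$$

The first lemma is the construction of Donoho (1994), in the form used below.

**Lemma 3.1.** *Let $\epsilon>0$ and let $\rho$ be a supergradient of $\omega$ at $\epsilon$. There is a point $p$ with $\omega(\epsilon)p\in D$, $Tp=1$ and $\|Kp\|\le1/s(\epsilon)$, such that $g=\rho s(\epsilon)Kp$ satisfies*

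$$\|g\|=\rho\le s(\epsilon),\qquad b(g)\le\omega(\epsilon).$$

*Moreover, $\rho\ge s(t)/2$ whenever $\omega(t)\ge2\omega(\epsilon)$.*

**Proof.** Both bounds on $\rho$ follow from $\omega(t)\le\omega(\epsilon)+\rho(t-\epsilon)$, $t\ge0$. By weak compactness some $h\in D$ attains $\omega(\epsilon)$. Put $p=h/\omega(\epsilon)$. If $\rho=0$, then $b(0)=\omega(\epsilon)$.

If $\rho>0$, then $\|Kh\|=\epsilon$, and $h$ maximizes $Th'-\rho\|Kh'\|$ over $h'\in D$. Differentiating along the segment from $h$ to $h'$ gives

$$Th'-\langle g,Kh'\rangle\le\omega(\epsilon)-\rho\epsilon .$$

Since $D$ is symmetric, the bound on $b(g)$ follows. □

From now on $M=64$. The next lemma selects two interlacing sequences of scales. We write $\omega_k,s_k$ for the values of $\omega,s$ at $\epsilon_k$, and $\omega_k',s_k'$ for those at $\epsilon_k'$. Also set $\omega_{-1}=M\sup_\epsilon\omega(\epsilon)\le\infty$.

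**Lemma 3.2.** *There is a sequence $1\ge\epsilon_0>\epsilon_0'>\epsilon_1>\epsilon_1'>\cdots$, either infinite ($m=\infty$) or ending with $\epsilon_m\ge0$, such that*

$$\omega_k\ge M\omega_k'\ge M^2\omega_{k+1},\qquad s_{k+1}\ge Ms_k'\ge M^2s_k\qquad(0\le k<m), \tag{8}$$

$$\min(\omega_{k-1},s_k\epsilon)\le M^3\omega(\epsilon)\qquad(0\le k\le m,\ 0<\epsilon\le1). \tag{9}$$

*If $m<\infty$, then $\omega_m\le M^2\omega(0)$. If $\epsilon_m=0$, then $\omega(0)=0$, and $s_m$ denotes a finite upper bound for $s$.*

**Proof.** Put $t_0=1$. Let $t_{j+1}$ be the largest $t>0$, if there is one, for which

$$\omega(t)\le\omega(t_j)/M\quad\text{and}\quad s(t)\ge Ms(t_j).$$

Call the step from $j$ to $j+1$ *flat* if the first relation is an equality. Otherwise call it *linear*. In a linear step the second relation is an equality, by continuity.

Suppose the recursion stops at $t_J$. If $\omega(0)>0$, then $\omega(t_J)\le M\omega(0)$. If $\omega(0)=0$, then $s\le Ms(t_J)$ everywhere. In this case append a linear step to $t_{J+1}=0$, with the convention $s(0)=Ms(t_J)$.

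Call an index a *corner* if a flat step starts there, and the index is either 0 or the end of a linear step. No two corners are adjacent. If the sequence is finite and its next to last index is a corner, delete the last point. In a finite sequence, declare the remaining last index to be a corner. Corners are still not adjacent, and the last point $t$ has $\omega(t)\le M^2\omega(0)$.

Every integer greater than 1 is a sum of 2's and 3's. We can therefore choose indices $j_0<j_1<\cdots$ that include all corners, have gaps 2 or 3, start with $j_0\le1$, and continue to the end of the sequence. Put $\epsilon_k=t_{j_k}$ and $\epsilon_k'=t_{j_k+1}$. Then (8) holds.

Between $j_{k-1}$ and $j_k$ all flat steps precede all linear ones. Hence some $t=t_j>0$ has $\omega_{k-1}\le M^3\omega(t)$ and $s_k\le M^3s(t)$. Since $\min(\omega(t),s(t)\epsilon)\le\omega(\epsilon)$, this gives (9) for $k\ge1$. If $j_0=1$, the first step is linear. Thus $s_0\le Ms(1)$ in all cases, which gives (9) for $k=0$. □

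Let $\rho_k,p_k,g_k$ and $\rho_k',p_k',g_k'$ be given by Lemma 3.1 at $\epsilon_k$ and $\epsilon_k'$.

If $\epsilon_m=0$, then $|Th|\le s_m\|Kh\|$ on $D$. In this case let $g_m$ be the vector in the closed span of $KD$ with $b(g_m)=0$, and put $\rho_m=\|g_m\|$. Then $s(t)\le\rho_m\le s_m$ for every $t>0$.

In all cases Lemma 3.1 and (8) give $\rho_k'>0$ and

$$\rho_k\ge s_{k-1}'/2\ge32\rho_{k-1}\qquad(k\ge1). \tag{10}$$

We now use the primed scales to make the increments of the $g_k$ orthogonal.

**Lemma 3.3.** *There are $\psi_k\in\mathcal S$ such that the vectors $G_k=K\psi_k$ satisfy*

$$\langle G_l,G_k\rangle=\|G_k\|^2=T\psi_k\qquad(l\ge k), \tag{11}$$

$$\rho_k/2\le\|G_k\|\le3\rho_k/2,\qquad b(G_k)\le2\omega_k . \tag{12}$$

*If $m=\infty$, then $|\psi_k|_{\mathcal S}\le33\rho_ks_k$.*

**Proof.** (1) Put $N_k=\rho_ks_k$ and $N_k'=\rho_k's_k'$. Supergradients do not decrease as $\epsilon$ decreases. Hence $N_k'$ is increasing and $\nu_k=N_k/N_k'\le1/M$. For $i<m$ define

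$$q_i=(g_i'-g_i)/N_i'=K(p_i'-\nu_ip_i).$$

By Lemma 3.1,

$$\|q_i\|\le2/s_i',\qquad \sup_{h\in D}|\langle q_i,Kh\rangle|\le2\omega_i/N_i' . \tag{13}$$

Let $\mathcal B$ be the set of arrays $c=(c_{ki})_{0\le k\le i<m}$ with $|c_{ki}|\le8\cdot2^{-(i-k)}$. It is convex, and compact in the product topology. For $c\in\mathcal B$ put

$$G_k=g_k+N_k\sum_{k\le i<m}c_{ki}q_i .$$

Each $G_k$ is a norm continuous function of $c$. Since $\sum_i|c_{ki}|\le16$, (13) gives

$$\|G_k-g_k\|\le32N_k/s_k'\le\rho_k/2,\qquad b(G_k)\le\omega_k+32\nu_k\omega_k\le2\omega_k$$

for $k<m$, while $G_m=g_m$ if $m<\infty$. Thus (12) holds throughout $\mathcal B$.

(2) For $l<m$ let $\Delta_l=G_{l+1}-G_l$. By (8) and (12),

$$\|\Delta_l\|\le3s_{l+1},\qquad \sup_{h\in D}|\langle\Delta_l,Kh\rangle|\le3\omega_l . \tag{14}$$

We claim that the matrix $\langle\Delta_l,q_i\rangle$ is close to the identity. For $i<l$, the second bound in (14) gives

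$$|\langle\Delta_l,q_i\rangle|\le6\omega_l/\omega_i'\le6M^{-(l-i)} .$$

For $i>l$, the first bounds in (13) and (14) give

$$|\langle\Delta_l,q_i\rangle|\le6s_{l+1}/s_i'\le6M^{-(i-l)} .$$

On the diagonal,

$$\langle\Delta_l,q_l\rangle=\langle G_{l+1},Kp_l'\rangle-\langle G_l,Kp_l'\rangle-\nu_l\langle\Delta_l,Kp_l\rangle .$$

The first term is within $2\omega_{l+1}/\omega_l'$ of $Tp_l'=1$. The other two are bounded in absolute value by $2s_l/s_l'$ and $3/M$. Hence $|\langle\Delta_l,q_l\rangle-1|\le7/M$.

For $k\le l<m$ define the continuous functions

$$F_{kl}(c)=\langle\Delta_l,Kp_k\rangle+\sum_{k\le i<m}c_{ki}\langle\Delta_l,q_i\rangle .$$

Then $N_kF_{kl}(c)=\langle\Delta_l,G_k\rangle$. Also $|\langle\Delta_l,Kp_k\rangle|\le3\omega_l/\omega_k\le3\cdot2^{-(l-k)}$. Therefore

$$|c_{kl}-F_{kl}(c)|\le2^{-(l-k)}\Big[3+8\Big(\frac7M+6\sum_{j\ge1}\Big(\frac2M\Big)^j+6\sum_{j\ge1}\frac1{(2M)^j}\Big)\Big]<6\cdot2^{-(l-k)} .$$

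So $c\mapsto c-F(c)$ maps $\mathcal B$ continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point. At that point $\langle\Delta_l,G_k\rangle=0$ for all $l\ge k$, which is the first equality in (11).

(3) When $\epsilon_k>0$ put

$$\psi_k=N_k\Big(p_k+\sum_{k\le i<m}c_{ki}(p_i'-\nu_ip_i)\Big).$$

Each $p_i$ and $p_i'$ has $\mathcal S$-norm at most 1. Thus $K\psi_k=G_k$ and $|\psi_k|_{\mathcal S}\le33N_k$. It remains to obtain $T\psi_k=\|G_k\|^2$.

Suppose first that $m=\infty$. For $h\in D$ we have $\langle G_l,Kh\rangle\to Th$. We also have $|\langle G_l,Kh\rangle|\le3\omega(\|Kh\|)$. Indeed, one can use the bound $|Th|+2\omega_l$ if $\|Kh\|\ge\epsilon_l$, and the bound $2s_l\|Kh\|$ otherwise. Dominated convergence in (4) yields

$$T\theta=\lim_l\langle G_l,K\theta\rangle\qquad(\theta\in\mathcal S). \tag{15}$$

Taking $\theta=\psi_k$ proves the assertion.

Suppose next that $\epsilon_m=0$. Then $T\theta=\langle G_m,K\theta\rangle$ on $\mathcal S$, so the same conclusion holds once $\psi_m$ is defined. Write $G_m=\sum_jKx_j$, with $x_j$ in the span of $D$ and $\sum_j\|Kx_j\|<\infty$. Since $\omega(\epsilon)\le s_m\epsilon$, the sum $\psi_m=\sum_jx_j$ belongs to $\mathcal S$.

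In the remaining case $m<\infty$ and $\omega(0)>0$. Add to each $\psi_k$ the appropriate multiple of $(0,\omega(0))\in D$. This does not change $K\psi_k$. □

**Proof of Theorem 3.1.** We use the following elementary fact. If nonnegative numbers satisfy $\alpha_{k+1}\le\alpha_k/3$ and $\beta_{k+1}\ge3\beta_k$, then

$$\sum_k\min(\alpha_k,\beta_k)\le3\max_k\min(\alpha_k,\beta_k). \tag{16}$$

This follows by summing a geometric series on each side of the crossing point.

(1) *The prior.* Set $G_{-1}=0$ and $\psi_{-1}=0$, and define

$$u_k=G_k-G_{k-1},\qquad a_k=\|u_k\|,\qquad \phi_k=(\psi_k-\psi_{k-1})/a_k .$$

By (10) and (12),

$$\rho_k/4\le a_k\le2\rho_k\le2s_k,\qquad a_{k+1}\ge a_k . \tag{17}$$

Only $a_0$ can vanish, and then that term is omitted. By (11), the $K\phi_k$ are orthonormal and $T\phi_k=a_k$. Take any $\mu\in\Theta$, and put

$$r_k=108\,\omega_{k-1},\qquad \tau_k=r_k/a_k,\qquad \phi_*=(0,r_*),$$

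where $r_*=108\,\omega_m$ if $m<\infty$ and $r_*=0$ otherwise. Since $\omega_m\le M^2\omega(0)$, the point $\phi_*$ lies in $\mathcal S$. The required summability follows from (8) and (17). Also $\tau_0<\infty$ if $T$ is bounded on $\Theta$.

(2) *The bias.* Let $V_n$ be the sampling variance of $\hat T_n$, and put $x_k=r_k/(1+n\tau_k^2)$. From (6),

$$v_n-V_n=\sum_kx_k^2+r_*^2 . \tag{18}$$

Fix $\theta\in\Theta$ and put $h=(\theta-\mu)/2\in D$. By (12),

$$|\langle u_k,Kh\rangle|\le3\omega_{k-1},\qquad \Big|Th-\sum_k\langle u_k,Kh\rangle\Big|\le r_*/54 .$$

Consequently

$$|E_\theta\hat T_n-T\theta|\le\frac1{18}\Big(\sum_kx_k+r_*\Big). \tag{19}$$

Now $x_k$ lies between one half of $\min(r_k,a_k^2/(nr_k))$ and that minimum. By (8) and (17), inequality (16) applies to these pairs, with $(r_*,\infty)$ appended when $m<\infty$. Hence

$$\sum_kx_k+r_*\le6\max(r_*,\max_kx_k).$$

Together with (18) and (19), this gives

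$$|E_\theta\hat T_n-T\theta|\le\tfrac13\sqrt{v_n-V_n}. \tag{20}$$

In particular the risk is at most $v_n$.

(3) *The posterior variance.* Put $\epsilon=n^{-1/2}$. By (6), (17), (16) and (9),

$$\sqrt{v_n}\le\sum_k\min(r_k,a_k\epsilon)+r_*\le108\sum_k\min(\omega_{k-1},s_k\epsilon)+r_*\le108(3M^3+M^2)\,\omega(\epsilon). \tag{21}$$

With (2) this proves (a). With (3) it proves the assertion about length in (b).

(4) *Coverage.* Rescale so that $v_n=1$. Put $t=\sqrt{V_n}$ and $z=z_{\alpha/2}$, so that $z>2/3$. If $t=0$, the coverage is 1 by (20).

Otherwise the coverage decreases with the absolute bias. By (20) it is at least

$$f(y)=\Phi\Big(\frac{z-y}{t}\Big)+\Phi\Big(\frac{z+y}{t}\Big)-1,\qquad\text{where } t^2=1-9y^2,\quad 0\le y<\tfrac13 .$$

Differentiate in $y$, with $t$ varying accordingly. Using

$$\frac{\Phi'((z+y)/t)}{\Phi'((z-y)/t)}=e^{-2zy/t^2}\ge1-\frac{2zy}{t^2},$$

we obtain

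$$f'(y)\ge\frac{y\,(7z-9y)}{t^3}\,\Phi'\Big(\frac{z-y}{t}\Big)\ge0 .$$

Thus $f(y)\ge f(0)=1-\alpha$, and (b) is proved.

(5) *Convergence in $\mathcal S$.* This is automatic when $m<\infty$. When $m=\infty$, Lemma 3.3 and (17) give

$$|\phi_k|_{\mathcal S}\le66\rho_ks_k/a_k\le264s_k .$$

Under (7), Lemma 3.1 with $t=A\epsilon_k$ shows that $\rho_k\ge s_k/A$ for large $k$. Then $\tau_k|\phi_k|_{\mathcal S}\le1056Ar_k$, which is summable. This proves (c).

For the second prior, replace $\tau_k$ by $r_k/s_k$. When $m=\infty$ we then have $\tau_k|\phi_k|_{\mathcal S}\le264r_k$, without any condition on $\omega$. Inequality (19) remains valid, now with $x_k\le\min(r_k,s_k\epsilon)$. The $k$th term of $\hat T_n$ has standard deviation at most

$$a_k\min(\epsilon,\tau_k)\le2\min(s_k\epsilon,r_k).$$

As in (21), the bias and the standard deviation are both bounded by an absolute multiple of $\omega(\epsilon)$. The risk bound follows from (2). □

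**Remark.** Convexity can be dropped if the comparison is with the best affine estimator. The maximal risk of such an estimator is the same over a set and over its convex hull, and the theorem can be applied to the hull.

**Remark.** The construction prescribes the prior only along a sparse sequence of directions. The $\tau_k$ decrease geometrically, so only $O(\log n)$ of them satisfy $n\tau_k^2\ge1$. If $\omega(0)=0$, one may add to (5) any independent random element $\vartheta$ of $\mathcal S$ with $K\vartheta$ orthogonal to all the $K\phi_k$. By (15), or its finite version, $T\vartheta=0$. The likelihood factorizes, so the posterior of $T\theta$ is unchanged.

Does the theorem extend to any sequence of experiments in which information accumulates? It does not. In the next result a Gaussian prior may have any mean and covariance, and may be flat on any subspace. Its Bayes estimator is the affine estimator minimizing the prior mean squared error among those whose error is invariant along the flat subspace. If there is none, the risk is taken to be infinite.

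**Theorem 3.2.** *Let $d\ge4$ be a power of 2. Let $\Theta=\mathbb R\times[-1,1]^d$, and let $T$ be the first coordinate. There are vectors $x_1,\dots,x_{5d}$ such that, in the model*

$$y_i=x_i'\theta+\varepsilon_i,\qquad \varepsilon_i\ \text{i.i.d. } N(0,1),$$

*every Gaussian prior has the following property. For some $n\le5d$, the minimax risk based on $y_1,\dots,y_n$ is finite, and the maximal risk of the Bayes estimator is at least $\sqrt d/(200\log d)$ times as large.*

**Proof.** (1) Write $\theta=(t,\eta)$. Let $U$ be an orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$. Put $\sigma^2=\sqrt d/\log d$ and $\zeta=U\eta/\sigma$.

The first $d$ observations form a vector $y^0$ with mean $\zeta$. They are followed by $2d$ pairs. For a small $\delta>0$, to be chosen below, the means are

$$\begin{aligned}&\text{pair } i: &&\delta^{-i}t,\quad \delta^{-i}t+\zeta_i &&(1\le i\le d),\\ &\text{pair } d+j: &&\delta^{-(d+j)}t+\eta_j,\quad \delta^{-(d+j)}t/\sigma\quad &&(1\le j\le d).\end{aligned}$$

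After pair $i$, for $1\le i\le2d$, we measure risks for $\tilde t=\delta^{-i}t$. This leaves risk ratios unchanged. The first observation of the pair shows that the minimax risk is at most 2.

By symmetry of $\Theta$ we may take the prior mean to be zero. If a Bayes estimator has finite maximal risk, its error does not involve $t$. It then also minimizes the prior mean squared error among invariant linear estimators with that property. Hence we may assume that $t$ has a flat prior, independent of $\eta$.

Given $y^0$, the posterior of $\zeta$ is $N(\Gamma y^0,\Gamma)$ for some matrix $0\le\Gamma\le I$. Write the observations in the first $i$ pairs as $y=x\tilde t+B\zeta+\varepsilon$. The Bayes estimator of $\tilde t$ is

$$\frac{x'W^{-1}(y-B\Gamma y^0)}{x'W^{-1}x},\qquad W=I+B\Gamma B' .$$

Its maximal risk is continuous in $(\Gamma,\delta)$ on the compact set $\{0\le\Gamma\le I\}\times[0,1]$. At $\delta=0$, only the last pair involves $\tilde t$.

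We shall show that at $\delta=0$, for every $\Gamma$, the maximal risk after some pair is at least $\sigma^2/49$. By uniform continuity, one $\delta>0$ then gives at least $\sigma^2/100$ for every $\Gamma$. This will prove the theorem.

(2) Let $\delta=0$ and $i\le d$. Let $\pi_i$ be the posterior variance of $\zeta_i$ just before pair $i$, so that $\pi_i\le\Gamma_{ii}\le1$. Take the true $\eta$ to be $\sqrt d$ times the $i$th row of $U$. Then $\zeta_i=\sqrt d/\sigma$, and the other coordinates of $\zeta$ vanish.

So far $\zeta_i$ has been observed once, so its posterior mean has expectation $\pi_i\zeta_i$. The Bayes estimator subtracts this posterior mean from the second observation of the pair, and gives the result weight $1/(2+\pi_i)$. Its bias is therefore

$$\frac{1-\pi_i}{2+\pi_i}\,\frac{\sqrt d}{\sigma}.$$

If $\pi_i\le1-1/\log d$ for some $i$, the squared bias is at least $d/(9\sigma^2\log^2d)=\sigma^2/9$.

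(3) Otherwise $\operatorname{Tr}\Gamma\ge d(1-1/\log d)$. Given $y^0$ and the first $d$ pairs, now free of $\tilde t$, the covariance of $\zeta$ is $\Gamma(I+\Gamma)^{-1}\ge\Gamma/2$. Let $Q$ be the corresponding covariance of $\eta$. By concavity of the logarithm,

$$\det(I+Q)\ge(1+\sigma^2/2)^{\operatorname{Tr}\Gamma}.$$

This determinant equals $\prod_j\kappa_j$, where $\kappa_j$ is one plus the posterior variance of $\eta_j$ just before pair $d+j$. Since $1+\sigma^2/2\le d$, some $j$ satisfies

$$\kappa_j\ge(1+\sigma^2/2)^{1-1/\log d}\ge\sigma^2/(2e).$$

In pair $d+j$, the second observation multiplied by $\sigma$ has variance $\sigma^2$. The Bayes estimator gives it weight $\kappa_j/(\kappa_j+\sigma^2)\ge1/7$. Its variance is thus at least $\sigma^2/49$. □

**Remark.** We do not know whether the order in Theorem 3.2 is sharp. Nor do we know the best constant in Theorem 3.1.
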